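\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\AAS}{\textsf{AASplit}}

\title{Optimal Adversarial Attacks on Influence Maximization:\\ Nearly Linear Time Beyond Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider removing $q_N$ nodes and $q_E$ edges from a linear threshold network so as to reduce the influence of a known seed set as much as possible.
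Sun, Rui and Chen gave a $(1/2-\varepsilon)$-approximation whose time bound depends on the budgets, the optimum value and the cost of sampling a reverse path that reaches a seed. Later work raised the ratio to $1-1/e-\varepsilon$.
We obtain this ratio in worst-case time $\tO(\varepsilon^{-3}(m+n+n\min\{\kappa,q_E/q_N\}))$, where $\kappa$ is the degeneracy of the cyclic part of the graph.
The time is nearly linear for node attacks on every graph, and for all mixed attacks on graphs of bounded degeneracy, whatever the weights, seeds and budgets.
We also show that $1-1/e$ is the best possible ratio, already for $\kappa\le2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

Influence maximization asks which users of a social network should start a cascade so that it spreads widely~\cite{KKT}.
When the cascade is a rumor or an infection, its sources are given and the aim is to contain it by suspending accounts or cutting contacts.
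Sun, Rui and Chen~\cite{SRC} call this task adversarial attacks on influence maximization (AdvIM).

An instance consists of a linear threshold (LT) network with $n$ nodes and $m$ edges, a seed set $S$, and budgets $q_N,q_E$.
We seek a set $A$ of at most $q_N$ non-seed nodes and $q_E$ edges whose removal maximizes the influence reduction $\rho_S(A)$.
The main theorem of~\cite{SRC} gives ratio $1/2-\varepsilon$ in expected time
\begin{equation}\label{eq:old}
\tO\left(\frac{(q_N+q_E)\,\sigma^-(S)}{\varepsilon^2\,\OPT}\cdot\mathrm{ERPV}\right).
\end{equation}
Here $\sigma^-(S)$ is the expected number of activated non-seeds, and $\mathrm{ERPV}$ is the time to sample a valid reverse reachable (VRR) path, that is, a reverse path ending in $S$.

On directed acyclic graphs (DAGs), \cite{SRC} samples such paths directly.
On general graphs it uses rejection sampling or a full forward simulation, and both can take quadratic time on a sparse graph with budget one.
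For example, let a seed have $n/2$ leaf neighbors at weight $1$, and attach a chain of $n/2$ nodes with unit weights to the seed at weight $1/n$.
Then $\OPT=1$, while $\sigma^-(S)$ and the cost of either sampler are $\Theta(n)$. One light back edge makes this graph cyclic.

We remove the dependence on $\OPT$, $\mathrm{ERPV}$ and the size of the budget.
Our sampler copies reverse walks as they move toward nodes of larger activation probability and thins them as they move away.
In a graph with cycles this guidance can be wrong, because a walk may already have used the nodes it needs to reach $S$.
The main step of the analysis bounds all the work spent on such walks in terms of the best single deletion (Lemma~\ref{lem:length}).
Our \emph{contributions} are:
(a) a $(1-1/e-\varepsilon)$-approximation in time $\tO(\varepsilon^{-3}(m+n+n\min\{\kappa,q_E/q_N\}))$ (Theorem~\ref{thm:main});
(b) the VRR path sampler behind it, which applies to every LT network (Theorem~\ref{thm:sampler}); and
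(c) a proof that the ratio is optimal (Theorem~\ref{thm:hard}).

\paragraph{Related Work.}
Khalil et al.~\cite{KDS} studied edge deletion under the LT model with a different objective.
For a single budget, Nguyen et al.~\cite{NCVD} obtained ratio $1-1/e-\varepsilon$ by rejection sampling of self-avoiding walks.
They also state a $1-1/e$ hardness bound for a version whose input specifies which elements may be removed. Our reduction needs no such restriction.
For two budgets, ratio $1-1/e-\varepsilon$ follows from submodular maximization over a matroid~\cite{CCPV}, and Huang et al.~\cite{RAMP} give a scalable algorithm with this ratio, based on independent reverse samples.
The ratio in Theorem~\ref{thm:main} is therefore known, and the advance is its running time.
We know of no earlier nearly linear time bound for a constant-factor approximation on general graphs, even for deleting one node.
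Recent blocking algorithms for the independent cascade model, such as~\cite{Simple}, treat a non-submodular objective and have data-dependent guarantees.

For influence maximization itself, reverse sampling~\cite{BBCL} was recently made nearly linear for all budgets by Seddighin~\cite{Sed} and Zhang~\cite{Zha}.
There a sample does not have to reach a given seed set, which is the main difficulty here.
Like~\cite{Zha}, we spend a small part of the budget to make sampling cheaper. Our doubling rule for doing so resembles parallel set cover~\cite{BRS}.
We also use the concave objective and Poisson-type rounding of Dughmi et al.~\cite{DRY}, stochastic ascent on a concave coverage relaxation as in Karimi et al.~\cite{KLHK}, and the multiplicative update of Cesa-Bianchi et al.~\cite{CMS}.
Particle splitting is a classical rare-event technique~\cite{KH,AV}, and Lemma~\ref{lem:concat} uses the standard decomposition of a walk into its loop erasure and its loops~\cite{LL}.
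Guiding reverse walks by activation probabilities comes from the DAG sampler of~\cite{SRC}.

\section{Model and Problem Definition}\label{sec:model}

\paragraph{Diffusion Model.}
Let $G=(V,E,w)$ be a directed graph with nonnegative weights and $\sum_u w(u,v)\le1$ for each $v$.
The seeds $S$ are active initially. Every other node draws an independent uniform threshold in $[0,1]$ and becomes active once its incoming weight from active nodes reaches that threshold.
The expected final number of active nodes is $\sigma(S,G)$.
We discard self-loops, zero-weight edges and edges into $S$, which have no effect.

All walks run against the edges. A \emph{walk} is a sequence $\omega=(\omega_0,\dots,\omega_k)$ with $(\omega_{i+1},\omega_i)\in E$, and $w(\omega)$ is the product of its edge weights.
Only its last node, $\last(\omega)$, can be a seed. We write $\omega[i,j]$ for a subwalk.
A \emph{path} is a walk without repeated nodes, and a \emph{VRR path} is a path from a non-seed to a seed. Let $\cP$ be the set of VRR paths.

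Consider the chain that moves from $v$ to $u$ with probability $w(u,v)$ and otherwise stops. Started at $\omega_0$, it begins with $\omega$ with probability $w(\omega)$.
Hence a \emph{prefix-free} family of walks from one node, in which no member is a prefix of another, has total weight at most $1$.

By the live-edge equivalence of Kempe et al.~\cite{KKT}, the final active set is distributed as the set reachable from $S$ when each node $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w(u,v)$.
So the activation probability $a(v)$ of a non-seed $v$ is the total weight of the VRR paths starting at $v$. For seeds, $a(v)=1$.

\paragraph{The Attack Problem.}
The removable \emph{elements} have two types, $U_N=V\setminus S$ and $U_E=E$. We identify a path with its set of elements when convenient.

\begin{definition}[AdvIM~\cite{SRC}]
The influence reduction of a set $A$ of elements is $\rho_S(A)=\sigma(S,G)-\sigma(S,G\setminus A)$.
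AdvIM asks to maximize it subject to $|A\cap U_X|\le q_X$ for $X\in\{N,E\}$. The maximum is $\OPT$.
\end{definition}

The formula for $a(v)$ gives
\[
\rho_S(A)=\sum_{P\in\cP:\ P\cap A\ne\emptyset}w(P).
\]
We assume $q_N\le n$, $q_E\le m$, $q_N+q_E\ge1$, and that some edge leaves $S$.

\begin{definition}[Cyclic Degeneracy]
Call an edge cyclic if it lies on a directed cycle. Given an order of the nodes, let each cyclic edge be owned by its earlier endpoint.
Then $\kappa$ is the minimum, over all orders, of the largest number of edges owned by one node.
Put $\kappa^*=\min\{\kappa,q_E/q_N\}$, where $q_E/0=\infty$.
\end{definition}

This is the usual degeneracy of the undirected multigraph of cyclic edges, and it can be computed in linear time.
It is $0$ for DAGs, at most $10$ for planar graphs, at most twice the maximum in-degree, and at most $2\sqrt m$.

We optimize a continuous version of $\rho_S$. For a vector $x\ge0$ indexed by elements, write $x(F)=\sum_{z\in F}x_z$ and
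\[
\Phi(x)=\sum_{P\in\cP}w(P)\bigl(1-e^{-x(P)}\bigr),\qquad
\cK=\{x\ge0: x(U_N)\le q_N,\ x(U_E)\le q_E\}.
\]
The function $\Phi$ is concave and nondecreasing, and $\Phi(0)=0$. Its derivatives
\[
\partial_z\Phi(x)=\sum_{P\in\cP:\ z\in P}w(P)e^{-x(P)}
\]
are nonincreasing in every coordinate.
Moreover, $\partial_z\Phi(x)$ equals $\rho_S(\{z\})$ in the LT network $G_x$ with weights $w(u,v)\exp(-x_{(u,v)}-x_v)$.

To \emph{round} $x\in\cK$, make $q_X$ independent draws for each type $X$. A draw selects $z\in U_X$ with probability $x_z/q_X$, and selects nothing with the remaining probability.

\begin{lemma}[cf.~\cite{DRY}]\label{lem:round}
Rounding $x\in\cK$ gives a feasible set $A$ with $\E[\rho_S(A)]\ge\Phi(x)$.
The value $\Phi^*=\max_{\cK}\Phi$ satisfies $(1-1/e)\OPT\le\Phi^*\le\OPT$.
\end{lemma}
\begin{proof}
The draws miss $P$ with probability $\prod_{X:q_X\ge1}(1-x(P\cap U_X)/q_X)^{q_X}\le e^{-x(P)}$.
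This proves the first claim and the upper bound. The indicator vector of an optimal set gives the lower bound.
\end{proof}

\section{Efficient Algorithms for AdvIM}

Section~\ref{sec:frame} reduces AdvIM to a small number of calls to a path sampler. Section~\ref{sec:sample} constructs the sampler.
Time is measured on a real RAM with uniform random numbers, exponentials and logarithms.
The notation $\tO$ hides a fixed power of $\log(n/(\varepsilon\delta))$, where $\delta$ is the failure probability.
We may assume $\varepsilon\le1/100$, and we set
\[
\nu=(n+m)/\varepsilon,\qquad J=\lceil8\log_2\nu\rceil,\qquad \zeta=2^{-J},\qquad L=J+1.
\]

\subsection{Algorithm Framework \AAS}\label{sec:frame}

We first normalize the weights. Let $W$ be the total weight of the edges leaving $S$.
Multiply these weights by $\varepsilon/(nW)$ and all other weights by $1-\varepsilon/n$. The result is an LT network.
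A VRR path has exactly one edge leaving $S$, so its weight is multiplied by $\varepsilon/(nW)$ and by a factor in $[1-\varepsilon,1]$.
Normalization thus costs a factor of at most $1-\varepsilon$ in the ratio.

Splitting VRR paths at their last edge now gives $a(v)\le\varepsilon/n$ for all non-seeds.
Also, the heaviest edge leaving $S$ has weight at least $\varepsilon/(nm)$, and we can remove either this edge or its head. So from now on
\begin{equation}\label{eq:range}
\nu^{-2}\le\OPT\le\sum_{P\in\cP}w(P)\le1.
\end{equation}

The framework does not need independent paths. The following weaker notion suffices.

\begin{definition}[$\gamma$-Sample]
A $\gamma$-sample of an LT network is a random multiset $\cR$ of VRR paths, with a fixed number $g>0$, such that for every $f:\cP\to[0,1]$ the estimate $\hat f=g\sum_{P\in\cR}f(P)$ satisfies
\[
\E[\hat f]=\mu_f:=\sum_{P\in\cP}w(P)f(P),\qquad \Var[\hat f]\le\gamma(\mu_f+\zeta).
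\]
\end{definition}

For the network being sampled, let $\lambda_X=\max_{z\in U_X}\rho_S(\{z\})$.
Theorem~\ref{thm:sampler} below produces a $\gamma$-sample, for any $\gamma\ge n^2\zeta$, in expected time
\begin{equation}\label{eq:cost}
\tO(m+n+\Lambda/\gamma),\qquad\text{where }\Lambda=\min\{n\lambda_N,\ (m+n\kappa)\lambda_E\}.
\end{equation}
Within this time we also obtain the estimates of $\rho_S(\{z\})$ for all $z$, or of $\rho_S(A)$ for one given $A$.
The sampler has a preprocessing step that fails with a probability we can choose.

Algorithm~\ref{alg:trial} is one \emph{trial} of \AAS. It takes a guess $Z$, which is a power of two in $[\nu^{-2},1]$.
The guess is \emph{right} if $\OPT\le Z<2\,\OPT$. By~\eqref{eq:range}, a right guess exists.
In the rest of this subsection, $X$ ranges over the types with $q_X\ge1$.
Note that $\tau_X\ge\nu^{-3}$, and that every value of $\gamma$ used is at least $\nu^{-6}\ge n^2\zeta$.

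\begin{algorithm}[t]
\caption{One trial of \AAS}\label{alg:trial}
\KwIn{Normalized network $G$, seed set $S$, budgets $q_N,q_E$, accuracy $\varepsilon$, guess $Z$}
\tcp{Phase 1: make all derivatives small}
$y\leftarrow0$; $\tau_X\leftarrow8Z/(\varepsilon q_X)$ for each type $X$\;
\ForEach{type $X$, nodes first}{
 $\lambda\leftarrow2^k\tau_X$, for the least integer $k\ge0$ with $2^k\tau_X\ge1$\;
 \While{$\lambda>\tau_X$}{
  $H\leftarrow U_X$\;
  \For{$s=\zeta,2\zeta,4\zeta,\dots,1$}{
   estimate $\partial_z\Phi(y)$ for all $z\in U_X$ by medians over $(\lambda/512)$-samples of $G_y$\;
   remove from $H$ the elements with estimate below $3\lambda/8$\;
   $y_z\leftarrow y_z+s$ for all $z\in H$\;
  }
  $\lambda\leftarrow\lambda/2$\;
 }
}
abort if $y\notin\varepsilon\cK$\;
\tcp{Phase 2: allocate the remaining budgets}
$T\leftarrow\lceil J/\varepsilon^3\rceil$; $\xi_z\leftarrow1$ for all $z$\;
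\For{$t=1,\dots,T$}{
 $p^t_z\leftarrow\xi_z/\xi(U_X)$ and $x^t_z\leftarrow(1-\varepsilon)q_Xp^t_z$ for all $X$ and $z\in U_X$ (other coordinates are $0$)\;
 \ForEach{type $X$}{
  compute estimates $\hat d^t_z$ of $d^t_z=\partial_z\Phi(y+x^t)$, $z\in U_X$, from one $\tau_X$-sample of $G_{y+x^t}$\;
  $\xi_z\leftarrow\xi_z(1+\varepsilon\hat d^t_z/\tau_X)$ for all $z\in U_X$\;
 }
}
\tcp{Phase 3: round and evaluate}
round $\bar x=y+\frac1T\sum_tx^t$ independently $\lceil1/\varepsilon\rceil$ times\;
estimate $\rho_S(A)$ for each resulting set $A$ by a median over $(\varepsilon^2Z/8)$-samples of $G$\;
\Return these sets, each with score equal to its estimate minus $\varepsilon Z$\;
\end{algorithm}

Call a median \emph{accurate} if its error is at most $\lambda/8$ in Phase~1, or at most $\varepsilon\sqrt{Z\cdot\OPT}$ in Phase~3.
In Phase~1 the estimated derivatives are at most $\lambda$ as long as earlier medians were accurate, as the next proof shows. So one sample has variance at most $\lambda^2/256$.
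In Phase~3 one sample has variance at most $\varepsilon^2Z\cdot\OPT/4$.
By Chebyshev's inequality, one sample meets the error bound with probability at least $3/4$ in both cases.

Over all trials there will be $\mathrm{poly}(\nu,\log(1/\delta))$ medians and preprocessing steps.
With $O(\log(\nu/\delta))$ independent samples per median, we can make all of them correct with probability $1-\delta/2$.
We therefore analyze the \emph{ideal run}, in which any failed preprocessing or inaccurate median is replaced by a correct answer. It agrees with the real run with probability at least $1-\delta/2$.

\begin{lemma}\label{lem:flatten}
After Phase~1, $\partial_z\Phi(y)\le\tau_X$ for all $X$ and $z\in U_X$. If the guess is right, then $y\in\varepsilon\cK$.
\end{lemma}
\begin{proof}
We claim that all derivatives of type $X$ are at most $\lambda$ at each test of the while loop. Initially this follows from~\eqref{eq:range}.
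During one pass, an element removed from $H$ has derivative at most $\lambda/2$.
An element that is never removed gains $1$ in the last step, which brings its derivative down to at most $\lambda/e$.
Derivatives never increase, so the claim and the first assertion follow.

For the second assertion, we show by induction on the steps that $y\in\varepsilon\cK$.
The steps of type $X$ with $s=\zeta$ add at most $J(n+m)\zeta\le\varepsilon/2$ in total.
Any other step adds $s|H|$. Each member of this $H$ gained $s/2$ in the preceding step and had derivative at least $\lambda/4$ afterwards.
By concavity, the preceding step increased $\Phi$ by at least $s|H|\lambda/8\ge s|H|\tau_X/4$.
By the induction hypothesis and Lemma~\ref{lem:round}, all increases before the current step sum to at most $\OPT\le Z$.
So after the current step, $y(U_X)\le\varepsilon/2+4Z/\tau_X\le\varepsilon q_X$.
\end{proof}

\begin{lemma}\label{lem:ascent}
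If the guess is right, then $\bar x\in\cK$ and $\E[\Phi(\bar x)]\ge\Phi^*-35\varepsilon\,\OPT$.
\end{lemma}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:flatten}. Fix $y$ and $z\in U_X$, and put $\eta=\varepsilon/\tau_X$.
Compare the final value of $\xi_z$ with that of $\xi(U_X)$, using $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$. This gives
\[
\sum_t\Bigl(\hat d^t_z-\frac\eta2(\hat d^t_z)^2\Bigr)\le\frac{\ln|U_X|}{\eta}+\sum_t\sum_{z'\in U_X}p^t_{z'}\hat d^t_{z'}.
\]
Given the past, $\hat d^t_z$ has mean $d^t_z\le\tau_X$ and second moment at most $\tau_X(2d^t_z+\zeta)$. Since $\ln|U_X|\le J$,
\[
\frac1T\sum_t\E\Bigl[(1-\varepsilon)d^t_z-\sum_{z'\in U_X}p^t_{z'}d^t_{z'}\Bigr]\le\varepsilon^2\tau_X+\zeta.
\]
Let $x^*$ maximize $\Phi$ on $\cK$, with $x^*(U_X)=q_X$. Multiply by $(1-\varepsilon)x^*_z$ and sum over all $z$:
\[
\frac1T\sum_t\E\bigl\langle(1-\varepsilon)^2x^*-x^t,\ \nabla\Phi(y+x^t)\bigr\rangle\le16\varepsilon Z+(n+m)\zeta\le33\varepsilon\,\OPT.
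\]
By concavity and monotonicity, the inner product is at least
\[
\Phi(y+(1-\varepsilon)^2x^*)-\Phi(y+x^t)\ge(1-2\varepsilon)\Phi^*-\Phi(y+x^t).
\]
The lemma follows because $\Phi(\bar x)\ge\frac1T\sum_t\Phi(y+x^t)$.
\end{proof}

The full algorithm \AAS{} runs $O(\log(2/\delta))$ independent trials for every guess and returns a set of highest score.
It aborts any trial that exceeds the time limit specified in the next proof.

\begin{theorem}\label{thm:main}
For every LT network, seed set and pair of budgets, and all $\varepsilon,\delta\in(0,1)$, \AAS{} run with accuracy $\varepsilon/100$ returns a feasible set $A^o$ such that
\[
\rho_S(A^o)\ge(1-1/e-\varepsilon)\,\OPT
\]
with probability at least $1-\delta$. Its worst-case running time is $\tO\bigl(\varepsilon^{-3}(m+n+n\kappa^*)\bigr)$.
\end{theorem}
\begin{proof}
We show that accuracy $\varepsilon$ gives ratio $1-1/e-77\varepsilon$.

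First we bound the expected time of a trial with the right guess, using~\eqref{eq:cost}.
A call for nodes in Phase~1 or~2 has $\lambda_N=O(\gamma)$, so $\Lambda/\gamma=O(n)$.
A call for edges has $\lambda_E=O(\gamma)$, so $\Lambda/\gamma=O(m+n\kappa)$.
If $q_N\ge1$, a call for edges also has $\lambda_N\le\tau_N$, because nodes were treated first. Since $\gamma=\Omega(\tau_E)$, this gives $\Lambda/\gamma=O(nq_E/q_N)$.
These $\tO(\varepsilon^{-3})$ calls therefore cost $\tO(m+n+n\kappa^*)$ each.

In Phase~3, either $q_N\ge1$ and $\lambda_N\le\OPT$, or $q_N=0$, $\kappa^*=\kappa$ and $\lambda_E\le\OPT$.
So evaluating each of the $\lceil1/\varepsilon\rceil$ sets costs $\tO(\varepsilon^{-2}(m+n+n\kappa^*))$.
We set the time limit of every trial to $20$ times the resulting bound on the expected time. There are $O(J)$ guesses, which proves the time bound.

Now consider the output of a trial with the right guess. Since $\Phi(\bar x)\le\Phi^*$, Lemma~\ref{lem:ascent} and Markov's inequality give $\Phi(\bar x)\ge\Phi^*-70\varepsilon\,\OPT$ with probability at least $1/2$.
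A rounded set has value at most $\OPT$ and mean value at least $\Phi(\bar x)$. So its value is at least $\Phi(\bar x)-\varepsilon\,\OPT$ with probability at least $\varepsilon$.
Thus, with probability at least $\frac12(1-1/e)-\frac1{20}>\frac14$, the trial finishes in time and returns a set of value at least $(1-1/e-71\varepsilon)\OPT$.
Some trial does so with probability at least $1-\delta/2$.

An accurate Phase~3 median has error at most $\varepsilon(Z+\OPT)/2$.
Hence the score of a set $A$ is at most $\rho_S(A)+\varepsilon\,\OPT$ for every guess, and at least $\rho_S(A)-4\varepsilon\,\OPT$ for the right guess.
Selecting by score loses at most $5\varepsilon$ in the ratio, and normalization loses at most $\varepsilon$.
\end{proof}

The time is $\tO(\varepsilon^{-3}(m+n))$ on every graph if $q_E=O(q_N(1+m/n))$. This includes all node attacks and all attacks with comparable budgets.
The same bound holds for all budgets if $\kappa=O(1+m/n)$. This includes DAGs, planar graphs, and graphs whose maximum in-degree is within a constant factor of the average.

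\subsection{VRR Path Sampling}\label{sec:sample}

In this subsection $G$ is any LT network. Let $\bar a(v)=\max\{a(v),\zeta\}$.

\paragraph{Joining Two Paths.}
The number $a(v)$ ignores the nodes that a walk used before reaching $v$. To measure the effect, we join a path ending at $v$ to an arbitrary VRR path from $v$.
For a walk $\omega=(\omega_0,\dots,\omega_k)$ ending in $S$, let
\[
I(\omega)=\{t: 0\le t<k,\ \text{both }\omega[0,t]\text{ and }\omega[t,k]\text{ are paths}\}.
\]
This set is an interval. If $\omega_i=\omega_j$ with $i<j$, then $i<t<j$ for every $t\in I(\omega)$.
For a non-seed $r$, let $\Omega_r$ be the set of walks from $r$ to $S$ with $I(\omega)\ne\emptyset$.

\begin{lemma}\label{lem:concat}
The total weight of $\Omega_r$ is at most $L\bar a(r)$. Consequently, every prefix-free family $\mathcal F$ of paths from $r$ satisfies
\begin{equation}\label{eq:stop}
\sum_{P\in\mathcal F}w(P)\,a(\last(P))\le L\bar a(r).
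\end{equation}
\end{lemma}
\begin{proof}
If $a(r)=0$ there is no walk from $r$ to $S$, so assume $a(r)>0$.
For a VRR path $P$ from $r$, an \emph{$i$-loop} is a closed walk of positive length at $P_i$ that visits $P_i$ only at its ends and avoids $P_0,\dots,P_{i-1}$.
Let $c_i(P)$ be the total weight of the $i$-loops, and let $c(P)=\sum_ic_i(P)$.

Suppose $\omega\in\Omega_r$ is not a path. Each node occurs in it at most twice. Let $i$ be the first index whose node recurs, say at index $j$.
Deleting the closed walk $\omega[i,j]$ leaves a VRR path $P$, since earlier nodes do not recur and $\omega[j,k]$ is a path. The deleted walk is an $i$-loop of $P$. Hence
\[
w(\Omega_r)\le\sum_Pw(P)(1+c(P)),
\]
where $P$ ranges over the VRR paths from $r$.

Conversely, insert any finite sequence of $i$-loops at each position $i$ of $P$.
The resulting walk determines $P$ and the loops: the $i$-loops end at the last visit to $P_i$, and the next node is $P_{i+1}$.
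Walks from $r$ to $S$ form a prefix-free family, so
\[
1\ge\sum_Pw(P)\prod_i\sum_{s\ge0}c_i(P)^s\ge\sum_Pw(P)e^{c(P)}.
\]
Jensen's inequality for the distribution $w(P)/a(r)$ gives $\sum_Pw(P)c(P)\le a(r)\ln(1/a(r))$.
The function $u(1+\ln(1/u))$ increases on $(0,1]$, so $w(\Omega_r)\le\bar a(r)(1+\ln(1/\zeta))\le L\bar a(r)$.

For~\eqref{eq:stop}, append to each $P\in\mathcal F$ every VRR path from $\last(P)$, or nothing if $\last(P)\in S$. This produces distinct members of $\Omega_r$.
\end{proof}

\paragraph{The Cost of Guided Walks.}
Let $\pi_r(v)\le1$ be the total weight of the paths from $r$ to $v$, and put
\[
D_r=\sum_{v\notin S}\pi_r(v)a(v)=\sum_{\omega\in\Omega_r}w(\omega)|I(\omega)|,\qquad D=\sum_{r\notin S}D_r.
\]
The quantity $D$ will govern the work of the sampler.
In a DAG, $\sum_r\pi_r(v)a(v)=\rho_S(\{v\})$ for each $v$. This identity fails in the presence of cycles, but the sum over $v$ can still be bounded.

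\begin{lemma}\label{lem:length}
$D=O\bigl(L^3(\Lambda+n^2\zeta)\bigr)$, with $\Lambda$ as in~\eqref{eq:cost}.
\end{lemma}
\begin{proof}
Fix $r$, and write $D_r(B)=\sum_{v\in B}\pi_r(v)a(v)$.
Let $B_0$ consist of the non-seeds with $\pi_r(v)\le\zeta$ or $a(v)\le\zeta$. Then $D_r(B_0)\le n\zeta$.
Partition the other non-seeds into at most $J^2$ classes $B$, each defined by $p/2<\pi_r(v)\le p$ and $\alpha/2<a(v)\le\alpha$ for powers of two $p,\alpha$.
Let $I_B(\omega)=\{t\in I(\omega):\omega_t\in B\}$. For every class $B$ and every set $F$ of elements,
\begin{align}
|B|p\alpha&\le4D_r(B),\label{eq:b1}\\
\sum_{\omega\in\Omega_r:\ I_B(\omega)\ne\emptyset}w(\omega)&\le L\alpha,\label{eq:b2}\\
\sum_{\omega\in\Omega_r}w(\omega)\sum_{s\in I_B(\omega)}|F\cap\omega[s,k]|&\le p\sum_{z\in F}\rho_S(\{z\}),\label{eq:b3}
\end{align}
where $k$ is the length of $\omega$. The first inequality is immediate.
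For~\eqref{eq:b2}, cut $\omega$ at its first node $v$ in $B$. This occurs no later than some position in $I(\omega)$, so the suffix lies in $\Omega_v$.
The prefixes form a prefix-free family, and Lemma~\ref{lem:concat} bounds the weight of the suffixes.
The left side of~\eqref{eq:b3} equals $\sum_{v\in B}\pi_r(v)\sum_Pw(P)|F\cap P|$, where $P$ ranges over the VRR paths from $v$. Bounding $\pi_r(v)$ by $p$ proves it.

\emph{The bound in terms of $\lambda_N$.}
Take $F=B$. The inner sum in~\eqref{eq:b3} is at least $|I_B(\omega)|^2/2$. By Cauchy--Schwarz,
\[
D_r(B)^2=\Bigl(\sum_\omega w(\omega)|I_B(\omega)|\Bigr)^2\le L\alpha\cdot2p|B|\lambda_N\le8L\lambda_ND_r(B).
\]
Thus $D_r\le8L^3\lambda_N+n\zeta$, and $D\le8L^3n\lambda_N+n^2\zeta$.

\emph{The bound in terms of $\lambda_E$.}
Let $D'_r$ be the contribution to $D_r$ of those $\omega$ that are paths.
For a path, $|I(\omega)|$ is its number of edges, so $\sum_rD'_r=\sum_{z\in E}\rho_S(\{z\})\le m\lambda_E$.

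If $\omega$ is not a path, the $|I(\omega)|-1$ edges between consecutive positions of $I(\omega)$ lie on a closed walk, so they are cyclic.
Let $M_B(\omega)$ count those owned by nodes of $B$, and put $M_B(\omega)=0$ when $\omega$ is a path.
The node at one position owns at most two of these edges. In particular, $\sum_\omega w(\omega)M_{B_0}(\omega)\le2n\zeta$.

For a class $B$, let $F$ be the set of edges owned by its nodes, so that $|F|\le\kappa|B|$.
The owners of the first $j-1$ edges counted by $M_B(\omega)$ occupy at least $(j-1)/2$ positions $s\in I_B(\omega)$. For each such $s$, the $j$th counted edge lies on $\omega[s,k]$.
So the inner sum in~\eqref{eq:b3} is at least $M_B(M_B-1)/4\ge(M_B-1)_+^2/4$, where $u_+=\max\{u,0\}$. Cauchy--Schwarz now gives
\[
\sum_\omega w(\omega)(M_B(\omega)-1)_+\le\sqrt{L\alpha\cdot4p\kappa|B|\lambda_E}\le4\sqrt{L\kappa\lambda_ED_r(B)}.
\]
If $\omega$ is not a path, then $|I(\omega)|\le1+J^2+M_{B_0}+\sum_B(M_B-1)_+$. By Lemma~\ref{lem:concat} and Cauchy--Schwarz over the classes,
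\[
D_r\le D'_r+L^3\bar a(r)+2n\zeta+4\sqrt{L^3\kappa\lambda_ED_r}.
\]
The last term is at most $D_r/2+8L^3\kappa\lambda_E$. Rearrange and sum over $r$, using $a(r)\le D'_r$. The result is $D=O(L^3((m+n\kappa)\lambda_E+n^2\zeta))$.
\end{proof}

\paragraph{Estimating Activation Probabilities.}
We need $\bar a(v)$ within a constant factor for every node. Plain simulation would take about $1/\zeta$ runs.
We instead simulate many scenarios together and let nodes with large activation probability share their thresholds across scenarios.

\begin{lemma}\label{lem:levels}
For every $\delta'\in(0,1)$, in time $O(L^5(m+n)\log(nL/\delta'))$ one can compute numbers $\psi(v)\in[\zeta,1]$ such that, with probability at least $1-\delta'$,
\begin{equation}\label{eq:psi}
\bar a(v)\le\psi(v)\le4\bar a(v)\quad\text{for all }v\in V.
\end{equation}
\end{lemma}
\begin{proof}
Seeds get $\psi=1$. Each non-seed receives a level $i\in\{0,\dots,J\}$ and gets $\psi=2^{-i}$.
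In stage $j=0,\dots,J-1$ we estimate $a(r)$ within $2^{-j}/8$ for every unassigned node $r$, and assign level $j$ if the estimate is at least $3\cdot2^{-j}/8$.
The nodes left at the end get level $J$.
Suppose the estimates are this accurate. By induction, nodes unassigned at the start of stage $j$ have $a\le2^{-j}$, nodes of level $i<J$ have $2^{-i-2}\le a\le2^{-i}$, and nodes of level $J$ have $a\le\zeta$. This gives~\eqref{eq:psi}.

We now implement stage $j$, assuming that the earlier stages were accurate.
Give the unassigned nodes temporary level $j$, and let $V_i$ consist of the seeds and the nodes of level at most $i$.
Take $2^j$ scenarios, arranged as the leaves of a complete binary tree. An \emph{$i$-block} is the set of leaves below a tree vertex of depth $i$.
A node of level $i$ draws one independent uniform threshold for each $i$-block. Each scenario on its own is an ordinary LT process.
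Let $Y_r$ be the fraction of scenarios in which $r$ becomes active. Then $\E[Y_r]=a(r)$.

\emph{Variance.}
Let $r$ be unassigned and $i<j$.
Whatever the thresholds in $V_i$, the conditional probability that $r$ becomes active in a given scenario is at most its activation probability with seed set $V_i$.
The latter is the weight of the paths from $r$ stopped at their first node in $V_i$.
Every node of $V_i$ has $a\ge2^{-i-2}$, so by~\eqref{eq:stop} this weight is at most $4L2^{i-j}$.

Two scenarios whose smallest common block is an $i$-block share the thresholds in $V_i$ and are otherwise independent.
So $r$ is active in both with probability at most $a(r)\cdot4L2^{i-j}$.
Such pairs form at most a $2^{-i}$ fraction of all ordered pairs, and identical pairs form a $2^{-j}$ fraction. Therefore
\[
\E[Y_r^2]\le a(r)2^{-j}(1+4jL)\le4L^24^{-j}.
\]
The average of $1024L^2$ independent copies has error at most $2^{-j}/8$ with probability at least $3/4$.

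\emph{Time.}
Compute one copy in rounds $i=0,\dots,j$. Round $i$ continues the diffusion in every scenario until no further node of $V_i$ can be activated.
The thresholds in $V_i$ and all earlier activations are constant on $i$-blocks, so one \emph{event} activates a node on a whole $i$-block.

Let $a_i(v)$ be the weight of the VRR paths from $v$ that lie in $V_i$, with $a_{-1}(v)=0$.
The expected number of events for $v$ in round $i$ is $2^i(a_i(v)-a_{i-1}(v))$.
Every path counted in this difference contains a node of level $i$. Cutting at the first such node bounds the difference by $2^{-i}$.
Thus each node has at most one event per round in expectation.

To find the events, keep a segment tree over the scenarios for each non-seed $v$. Its entry is the threshold of $v$ minus its active incoming weight, plus $2$ if $v$ is already active.
An event is available exactly when $v\in V_i$ and the minimum entry is at most $0$.
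An event adds a constant on one block in the trees of $v$ and of its out-neighbors. We check each tree at the start of a round and after each update.

The trees are expanded only when visited, and each tree vertex stores the minimum threshold in its block.
Suppose a block has $s\ge2$ independent thresholds with minimum $u$. One child, chosen uniformly, inherits $u$. The other draws the minimum of $s/2$ uniform variables on $[u,1]$, which takes constant time by inversion.
If the threshold is constant on the block, both children inherit it.
So each operation takes $O(L)$ time, and one copy of all the $Y_r$ takes expected time $O(L^2(m+n))$.

Stop the computation of an average at $20$ times its expected-time bound, and return zeros in that case. For each node, the result is accurate with probability at least $0.7$.
The median of $O(\log(nL/\delta'))$ such averages, with a union bound over nodes and stages, completes the proof.
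\end{proof}

\paragraph{Sampling by Splitting.}
Fix $\psi$ satisfying~\eqref{eq:psi}. Put $b=8L^2$, and define the \emph{window} of a number $\phi$ by
\[
\mathcal W(\phi)=\{v\notin S:\ \phi/b<\psi(v)<b\phi\}.
\]
Algorithm~\ref{alg:split} simulates particles, each of which carries a path called its \emph{history}.
A particle walks inside one window and creates children at neighbors outside it.

\begin{algorithm}[t]
\caption{\textsf{Split-VRR-Paths}}\label{alg:split}
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{Network $G$, seed set $S$, estimates $\psi$, parameter $\gamma$}
$g\leftarrow\gamma/(33L^4)$; $\cR\leftarrow\emptyset$\;
for each $r\notin S$, call \textsf{Particle}$((r))$ a $\mathrm{Poisson}(\psi(r)/g)$ number of times\;
\Return $\cR$ and $g$\;
\Proc{\textnormal{\textsf{Particle}}$(P)$}{
 if $\last(P)\in S$, add $P$ to $\cR$ and end this call\;
 $\phi\leftarrow\psi(\last(P))$\;
 \While{true}{
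  $v\leftarrow\last(P)$\;
  \ForEach{in-neighbor $u$ of $v$ with $u\notin\mathcal W(\phi)$ and $u\notin P$}{
   call \textsf{Particle}$(Pu)$ a $\mathrm{Poisson}(w(u,v)\psi(u)/\phi)$ number of times\;
  }
  choose at most one in-neighbor of $v$, taking $u$ with probability $w(u,v)$\;
  if none is chosen, or $u\notin\mathcal W(\phi)$, or $u\in P$, end this call\;
  append $u$ to $P$\;
 }
}
\end{algorithm}

\begin{theorem}\label{thm:sampler}
If \eqref{eq:psi} holds and $\gamma\ge n^2\zeta$, then Algorithm~\ref{alg:split} produces a $\gamma$-sample in expected time $\tO(m+n+\Lambda/\gamma)$.
The estimates of $\rho_S(\{z\})$ for all $z$, or of $\rho_S(A)$ for a given $A$, can be computed within the same bound.
\end{theorem}
\begin{proof}
\emph{Mean.}
Define the \emph{checkpoints} of a path as follows. The first node is a checkpoint, and the checkpoint after $v$ is the first later node outside $\mathcal W(\psi(v))$.
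Let $\phi(P)$ be the value of $\psi$ at the last checkpoint of $P$. We claim that
\begin{equation}\label{eq:count}
\E[\text{number of particles that ever have history }P]=w(P)\phi(P)/g.
\end{equation}
This holds for a path with one node. A step from $v$ to $u$ multiplies both sides by $w(u,v)$ if $u$ is in the window, and by $w(u,v)\psi(u)/\phi(P)$ otherwise.
A VRR path has $\phi(P)=1$, so $\E[\hat f]=\mu_f$.

\emph{Number of checkpoints.}
Let $\chi(P)$ count the non-seed checkpoints of $P$.
From one non-seed checkpoint to the next, $\psi$ either rises or falls by a factor of at least $b$.
Run the chain of Section~\ref{sec:model} until it stops or repeats a node, and condition on its history up to a checkpoint $v$.
If the next checkpoint $u$ is a rise, then $\psi(u)>4\zeta$, so $a(u)=\bar a(u)\ge b\bar a(v)/4$.
By~\eqref{eq:stop}, this has probability at most $4L/b=1/(2L)$.

At most $J$ falls can occur in a row. So after any checkpoint, the probability of ever seeing another rise is at most $1/2$.
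A path with $\chi(P)>2JL$ has at least $2J$ rises, so such VRR paths have total weight at most $n\zeta^2$. Since $\chi\le n$ and $n^2\zeta\le1$,
\begin{equation}\label{eq:chi}
\sum_{P\in\cP}w(P)f(P)\chi(P)\le2JL\mu_f+\zeta.
\end{equation}

\emph{Variance.}
Let $Y=\sum_{P\in\cR}f(P)$. For a particle born at a non-seed, let $M$ be the expected contribution of its descendants to $Y$, given its own whole trajectory.
The initial particles form a Poisson process, so $\Var[Y]$ is the expected sum of the squared contributions of their families.
Expand these squares, and assign each pair of distinct outputs to its last common ancestor.
Given its trajectory, the children of a particle also form a Poisson process, so the pairs assigned to it contribute $M^2$ in expectation. Hence
\[
\Var[Y]=\E\sum_{P\in\cR}f(P)^2+\E\sum_{\text{particles}}M^2.
\]

Write $M=\sum_tM_t$, where $M_t$ is the expected contribution through children created at step $t$. It is determined by the history $P$ at that step.
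By the calculation that gave~\eqref{eq:count},
\[
\E\Bigl[\sum_{s\ge t}M_s\Bigm|P\Bigr]=\frac1\phi\sum_{Q\in\cP\text{ extending }P}\frac{w(Q)}{w(P)}f(Q)\le\frac{a(\last(P))}{\phi}\le b.
\]
Since $M^2\le2\sum_tM_t\sum_{s\ge t}M_s$, we get $\E[M^2]\le2b\,\E[M]$, conditionally on the history at birth.
An output $P$ has exactly $\chi(P)$ ancestors, so $\E\sum_{\text{particles}}M=g^{-1}\sum_Pw(P)f(P)\chi(P)$. With~\eqref{eq:chi},
\[
\Var[\hat f]=g^2\Var[Y]\le g\mu_f+2bg(2JL\mu_f+\zeta)\le33L^4g(\mu_f+\zeta)=\gamma(\mu_f+\zeta).
\]

\emph{Time.}
Sort each in-neighbor list by $\psi$, with seeds last, and store prefix sums of $w(u,v)$ and $w(u,v)\psi(u)$.
The neighbors outside a window form a prefix and a suffix of the list.
Draw their total Poisson count, assign each proposed child by binary search, and discard it if its node is on the history.
The recursion is depth first, so one array of marks tests membership in the history in constant time.

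By~\eqref{eq:stop} applied to one-step paths, $\sum_uw(u,v)\psi(u)\le4L\bar a(v)+4\zeta\le8L\bar a(v)$.
A particle at $v$ also has $\phi\le4b\bar a(v)$.
By~\eqref{eq:count}, the expected number of steps and proposed children is at most
\[
\frac{4b+8L}{g}\sum_{r,v\notin S}\pi_r(v)\bar a(v)\le\frac{4b+8L}{g}(D+n^2\zeta).
\]
Lemma~\ref{lem:length} gives the stated time.

Finally, store the histories in a forest with one new vertex per birth or step, so that paths are never copied.
No history contains an element twice. Counting the outputs below each vertex therefore gives all single-element estimates, and one downward pass counts the outputs that meet $A$.
\end{proof}

\section{Hardness of Approximation}

We reduce from the following form of Feige's coverage hardness theorem~\cite{Feige}.

\begin{fact}[{Cohen-Addad, Karthik and Lee~\cite[Theorem 3.1 and its proof]{CKL}}]\label{fact:ckl}
For every $\eta>0$ there are constants $t,d$ for which the following problem is NP-hard under randomized reductions.
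The input is an integer $k$ and a $t$-uniform hypergraph on $n_0$ vertices, with maximum degree at most $d$, whose incidence graph has girth $\Omega(\log n_0/\log\log n_0)$.
The task is to decide whether some $k$ vertices meet all hyperedges, or every $k$ vertices meet at most a $1-1/e+\eta$ fraction of them.
\end{fact}

\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, AdvIM has no randomized polynomial-time $(1-1/e+\varepsilon)$-approximation for any constant $\varepsilon>0$.
This holds for $\kappa\le2$, both when $q_E=0$ and when $q_N=0$.
\end{theorem}
\begin{proof}
Take an instance of Fact~\ref{fact:ckl} with $M$ hyperedges. We may assume that the girth exceeds $2t$.
Order each hyperedge as $F=(F_1,\dots,F_t)$.
Greedily choose colors $c(F)\in\{1,\dots,C\}$ so that distinct hyperedges at distance at most $t$ in the intersection graph have different colors. Here $C$ is a constant.

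\emph{Construction.}
A \emph{move} from $v$ to $u$ with probability $p$ means an edge $(u,v)$ of weight $p$.
The parameters $\theta,\beta\le1/(2d)$ and the integers $W,h,R$ are chosen below.
\begin{itemize}
\item There are layers $0,\dots,(2C+1)h$ of $W$ nodes each. Each of $R$ source nodes moves to a uniform node of layer $0$.
Nodes in the last layer move to the single seed with probability $1$.
Every other layer node moves to a uniform node of the next layer. It does so with total probability $1/2$ in the layers $2ch$ for $1\le c\le C$, and with probability $1$ elsewhere.
\item Each hypergraph vertex $x$ has nodes $x^-,x^+$, and $x^-$ moves to $x^+$ with probability $1$.
\item Let $F$ have color $c$. Every node of layer $2ch$ moves to $F_1^-$ with probability $\beta^{2C-c}/M$.
For $i<t$, the node $F_i^+$ moves to $F_{i+1}^-$ with probability $\theta$; call this a \emph{hop}.
The node $F_t^+$ returns to a uniform node of layer $(2c+1)h$ with total probability $\beta^c$.
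\end{itemize}
The moves from each node have total probability at most $1$.
Subdivide every move that does not start at a source, giving the second half probability $1$.
Sources lie on no cycle, so ordering the subdividing nodes first shows that $\kappa\le2$.
The budgets $(q_N,q_E)$ are $(k,0)$ or $(0,k)$.

\emph{VRR paths from one source.}
An \emph{excursion} is a part of a path that leaves the layers and returns to them.
Call a VRR path \emph{straight} if it has no excursion, and \emph{faithful to $F$} if it has one excursion and this follows $F$ throughout.
The paths faithful to $F$ have total weight $\mu/M$, where $\mu=2^{1-C}\beta^{2C}\theta^{t-1}$.

Consider a path with one excursion, which leaves by a hyperedge $F$ of color $c$ and returns by a hyperedge $F'$ of color $c'$.
We claim that it is faithful if $c'=c$ and it has fewer than $t$ hops.
The coloring forces $F'=F$. The excursion then traces a closed walk of length at most $2t$ in the incidence graph, visiting each hypergraph vertex at most once.
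By the girth bound, this walk lies in a tree and uses each edge an even number of times. So it enters and leaves each vertex through the same hyperedge, which proves the claim.

The VRR paths that are neither straight nor faithful thus fall into four groups.
\begin{enumerate}
\item \emph{At least two excursions.} From any layer node, another excursion starts with probability at most $\beta^C$, and then returns with probability at most $d\beta\sum_j(d\theta)^j\le2d\beta$. The weight is at most $4d^2\beta^{2C+2}$.
\item \emph{One excursion with $c'>c$.} The return has probability at most $2d\beta^{c+1}$, so the weight is at most $2d\beta^{2C+1}$.
\item \emph{One excursion with $c'=c$ and at least $t$ hops.} A vertex lies in at most one hyperedge of each color, so the weight is at most $2(d\theta)^t\beta^{2C}$.
\item \emph{One excursion with $c'<c$.} The path crosses layers $(2c-1)h+1,\dots,2ch$ twice and must avoid itself. The weight is at most $(1-1/W)^h$.
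\end{enumerate}
Choose the constant $\theta$ so that the third bound is at most $\eta\mu/4$. Then choose the constant $\beta$ so that the first two are as well.
Put $W=\lceil k/(\eta\mu)\rceil$ and $h=\lceil W\ln(4/(\eta\mu))\rceil$. The four groups then weigh at most $\eta\mu$ per source.
Finally, let $n'$ be the number of non-source nodes and put $R=\lceil(n'+k)/(\eta\mu)\rceil$. The construction has polynomial size.

\emph{The gap.}
If $k$ vertices $x$ meet all hyperedges, remove their nodes $x^-$, or one edge between $x^-$ and $x^+$ for each. This cuts all faithful paths, so $\OPT\ge\mu R$.

In the other case, let $A$ be any set of at most $k$ elements.
VRR paths that start at non-sources or at removed sources weigh at most $n'+k\le\eta\mu R$. The four groups weigh at most $\eta\mu R$.
A straight or faithful path uses each layer at most once. By symmetry, those through a given layer node weigh at most $R/W$.
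So the elements of $A$ that are layer nodes, or lie inside moves to or from layer nodes, cut such paths of total weight at most $kR/W\le\eta\mu R$.
Every remaining element is $x^-$, $x^+$, or lies inside a move leaving one of them, for some vertex $x$.
It lies on no straight path, and it lies on paths faithful to $F$ only if $x\in F$.
Hence $\rho_S(A)\le(1-1/e+4\eta)\mu R$.

Take $\eta=\varepsilon/5$. Since $\mu$ is a constant, polynomially many simulations estimate $\rho_S(A)$ within $\eta\mu R/3$ with high probability.
A $(1-1/e+\varepsilon)$-approximation would therefore distinguish the two cases.
\end{proof}

\section{Conclusion}

The approximation threshold of AdvIM is $1-1/e$. It can be approached in nearly linear time for node attacks on every LT network, and for all mixed attacks on networks of bounded cyclic degeneracy.
Our bound is not nearly linear in every case: when the edge budget dominates and the graph has a dense cyclic core, the term $n\kappa$ can be as large as $n\sqrt m$. Whether this term can be removed is open.
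We have not optimized the logarithmic factors or evaluated the algorithm experimentally.

\end{document}
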